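# Limits of Sparse Sampling for Learning Contraction Metrics of Bilinear Koopman Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what is certified when the discrete-time robust contraction inequality of a bilinear Koopman model is checked only on random samples near the lifted state manifold. We study the sparse sampler of de Jong and Lazar in lifted dimension $n$. State perturbations are uniform on cubes of half-width at most $\delta$, and we take disturbances uniform on a Euclidean ball of radius $\bar w$.

We construct a single metric, independent of the model and the feedback gain, that passes the check whenever the closed-loop Jacobian has norm below an explicit threshold, outside an exceptional event. No metric with the same eigenvalue bounds passes above this threshold. For the published constants the threshold exceeds $1.6$, so unstable closed loops pass. The exceptional event has probability at most $(1+\bar w/(\delta\sqrt n))^{-n/20}$ times a covering factor, and the exponent is optimal up to a constant.

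When this probability is sufficiently small, minimizing the expected training loss over all metrics within these bounds forces a violation at nearly every successor state where the closed loop is not a Euclidean contraction. We also treat arbitrary sparse samplers under a random model offset, and rollouts of invertible linear models.

## I. Introduction

Tube model predictive control (MPC) relies on a certificate that bounds the distance between true and planned trajectories. Contraction theory [2] and control contraction metrics [3] supply such certificates for nonlinear systems. De Jong and Lazar [1] use robust control contraction metrics (RCCMs) to design tube MPC in the lifted space of a bilinear Koopman model. Their guarantees assume that a matrix inequality holds at every relevant state, input and disturbance.

The lifted space is too large to grid, so the metric in [1] is learned from samples. Points on the lifted manifold are perturbed at random and propagated for one step, and a neural network is trained to satisfy the inequality on these transitions. About 90% of the tested eigenvalues are reported to be positive. Probabilistic validation and sampling along trajectories are proposed as improvements.

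We ask how far these improvements can go. The discrete-time inequality evaluates the metric at two points, the sample and its successor. In high dimension, a fixed function can tell the two kinds of points apart without knowing the dynamics. A metric can then take unrelated values on them, and the sampled inequality no longer expresses contraction. The contributions are the following.

- **(C1)** With uniform disturbances on a ball, the best pass probability over all metrics with given eigenvalue bounds equals the probability of a Euclidean norm bound, up to an explicit error $\eta$. One metric attains this for all models and gains (Theorem 1).
- **(C2)** The exponent of $\eta$ is optimal up to a constant factor, for every ratio of perturbation size to disturbance size (Theorem 2).
- **(C3)** For sufficiently small $\eta$, near-minimizers of the expected training loss over these metrics are invalid at nearly all successors where the closed loop is not a Euclidean contraction. This happens even when a valid certificate exists (Theorem 3).
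- **(C4)** Any sampler concentrated near a small set is defeated by a random model offset that it does not know (Theorem 4). For invertible linear models in high dimension, with perturbations and disturbances of comparable norm, rollouts of fixed length test exactly a finite-horizon inequality (Theorem 5).

*Related work:* Boffi et al. [4] bound the probability that a learned certificate fails on a new trajectory. They convert this bound into pointwise guarantees, at a cost exponential in the dimension, for continuous-time systems already assumed to be incrementally stable. The survey [5] identifies probabilistic guarantees as a possible route to scalability. The usual difficulty is that samples can miss a small violation set. In our construction, almost every sample enters the violation set after one step.

The closest mechanism we know comes from reinforcement learning, where wrong value functions can satisfy the Bellman equation on a data set that omits successors [6]. Here the separation holds for fresh samples and for all dynamics simultaneously. Its proof follows the classical idea of testing a product law against a convex family one coordinate at a time [7]. Formal verification on an invariant set [8] and synthesis in the original state space [9] are not affected by our results.

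Section II fixes the setting and Section III proves the main bounds. Section IV treats training, and Section V treats other samplers. Section VI gives examples in dimension 30, and Section VII concludes.

### Notations and basic definitions

The Euclidean and spectral norms are written $\|\cdot\|$, and $\operatorname{sat}(s):=\min\{1,\max\{0,s\}\}$. An $r$-net of a set is a finite set that has a point within distance $r$ of each of its elements. The vector $G$ is standard Gaussian in $\mathbb R^n$, with $n\ge2$. We use three standard bounds, valid for $s\ge0$.

- **(F1)** If $f$ is $\ell$-Lipschitz, then $\Pr[f(G)-\mathbb Ef(G)\ge s]\le e^{-s^2/(2\ell^2)}$ [10].
- **(F2)** The average of $n$ independent variables in $[-1,1]$ exceeds its mean by $s$ with probability at most $e^{-ns^2/2}$ [10].
- **(F3)** If $\theta$ is uniform on the unit sphere of $\mathbb R^n$ and $\|v\|\le D$, then $\Pr[\theta^\top v\ge s]\le e^{-ns^2/(2D^2)}$ [11].

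## II. Preliminaries on Sampled Contraction Inequalities

This section specifies the inequality and the way it is sampled. The lifted model is

$$z^+=F(z,u)+w,\qquad F(z,u):=A(u)z+B_0u,\qquad A(u):=A+\sum_{i=1}^{n_u}u_iB_i .$$

Here $z\in\mathbb R^n$, the input lies in a compact set $\mathbb U$, and $w\in\mathbb W:=\{w:\|w\|\le\bar w\}$ with $\bar w>0$. Put $B(z):=B_0+[B_1z\ \cdots\ B_{n_u}z]$.

Fix $\alpha\in(0,1)$, $\nu>0$ and $0<\underline\omega\le\bar\omega$ with $\bar\omega>1/\nu$. A continuous symmetric matrix function $W$ on $\mathbb R^n$ is an *admissible metric* if $\underline\omega I\preceq W(z)\preceq\bar\omega I$ for all $z$. Its inverse is the Riemannian metric. For a continuous gain $K$, let $L:=KW$. The RCCM inequality of [1] is

$$\mathcal M(z,u,w):=\begin{bmatrix}W(z^+)&A(u)W(z)+B(z)L(z)&I\\ *&(1-\alpha)W(z)&0\\ *&*&\nu I\end{bmatrix}\succeq0. \tag{1}$$

Write $A_{\rm cl}(z,u):=A(u)+B(z)K(z)$. By a Schur complement, (1) is equivalent to

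$$W(z^+)\succeq\frac{A_{\rm cl}W(z)A_{\rm cl}^\top}{1-\alpha}+\frac1\nu I. \tag{2}$$

We say that $(W,K)$ *passes* at $(z,u,w)$ if (2) holds there.

**Assumption 1 (Sparse sampler).** A compact anchor set $\mathbb A\subset\mathbb R^n$ and radii $0\le\delta_1\le\dots\le\delta_J=:\delta$, with $\delta>0$, are given. The pair $(m,u)$ has an arbitrary law on $\mathbb A\times\mathbb U$. The variables $j$, $\zeta$ and $w$ are uniform on $\{1,\dots,J\}$, $[-1,1]^n$ and $\mathbb W$, respectively. These four objects are independent, and the sampled state is $z=m+\delta_j\zeta$.

This is Algorithm 1 of [1] when $\mathbb A=\bar\phi(\mathbb X)$ is the image of the state constraint set under the lifting map. That algorithm asks only that the disturbance samples cover $\mathbb W$, so the uniform law is our specification. The anchors may also be points on nominal trajectories.

Let $\sigma:=\bar w/\sqrt n$ and $r:=\min\{\sigma,\delta\}/100$. Fix an $r$-net $\mathcal N$ of $\mathbb A$ in the norm $\|\cdot\|_\infty$, with $N$ elements. Define

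$$\Lambda_*:=\sqrt{\frac{(1-\alpha)(\bar\omega-1/\nu)}{\underline\omega}},\qquad \eta:=6\sqrt n\,JN\Big(1+\frac\sigma\delta\Big)^{-n/20}. \tag{3}$$

**Remark 1 (Size of $\eta$).** Suppose that $\mathbb X\subset\mathbb R^{n_x}$ lies in a cube of side $D_x$ and each observable is $\ell$-Lipschitz for $\|\cdot\|_\infty$. Then one can take $N\le(1+\ell D_x/r)^{n_x}$. If $n_x$ and $J$ are fixed and $\ell D_x/r$ grows polynomially in $n$, the prefactor in (3) is polynomial. In that case $\eta\le e^{-\Omega(n)}$ when $\delta=O(\sigma)$, that is, when the perturbations have norm $O(\bar w)$. For $\delta=\bar w$ one has $\eta\le e^{-\Omega(\sqrt n)}$. The constants in (3) require large $n$, especially in the latter regime.

**Lemma 1 (Gaussian domination).** *The density of $w$ is at most $2\sqrt n$ times the density of $\sigma G$.*

*Proof.* On $\mathbb W$, the first density equals $\Gamma(n/2+1)\pi^{-n/2}\bar w^{-n}$, and the second is at least $(2\pi e\sigma^2)^{-n/2}$. By Stirling's bound, their ratio is at most

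$$\Gamma(n/2+1)(2e/n)^{n/2}\le\sqrt{\pi n}\,e^{1/(6n)}\le2\sqrt n .\qquad\blacksquare$$

## III. What the Sampled Inequality Certifies

This section separates samples from successors, derives the main theorem, and shows that its exponent has the right order.

### A. Separating samples from successors

Samples with a small radius occupy too little volume to be hit after a disturbance is added. For large radii we use the sharp faces of the cube. A sample has many coordinates just inside a face and none outside, and a disturbed point is unlikely to reproduce this pattern.

**Lemma 2 (Model-independent separation).** *Under Assumption 1 there is a function $\chi:\mathbb R^n\to[0,1]$ that vanishes on $\mathbb A$ and satisfies*

$$\Pr[\chi(z)\ne0]+\sup_{y\in\mathbb R^n}\Pr[\chi(y+w)\ne1]\le\eta. \tag{4}$$

*It depends only on $\mathcal N$, the radii and $\bar w$, and is computed by a ReLU network with $O(nJN)$ units.*

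*Proof.* Rescale space so that $\sigma=1$. Put $t:=\frac n{20}\log(1+1/\delta)$, so that $t\le n/(20\delta)$.

*Step 1: radii at most 2.* Let $d_0:=\min\{\delta,2\}$ and

$$\chi_0(v):=\operatorname{sat}\big((\|v\|_\infty-d_0-r)/r\big).$$

This function vanishes for $\|v\|_\infty\le d_0+r$. Since $r\le d_0/100$, it equals one for $\|v\|_\infty\ge1.02d_0$. Among intervals of a given length, the centered one has the largest Gaussian measure. Hence $\Pr[\chi_0(y+G)\neq1]\le p^n$ for every $y$, where

$$p:=\Pr[|G_1|\le1.02d_0]\le\min\{0.96,\,0.82d_0\}\le0.96\min\{1,\delta\}.$$

Moreover,

$$(1+1/\delta)^{-1/20}\ge(\min\{1,\delta\}/2)^{1/20}\ge0.96\min\{1,\delta\}.$$

Therefore

$$\Pr[\chi_0(y+G)\ne1]\le e^{-t}\quad\text{for all }y. \tag{5}$$

*Step 2: a radius $\delta_j>2$.* In this case $r=0.01$. Put $d:=\delta_j+2r$ and

$$\gamma(s):=\begin{cases}1,&|s|<d-2,\\ 8/9,&d-2\le|s|<d-1,\\ 7/5,&d-1\le|s|<d,\\ 1/100,&|s|\ge d.\end{cases}$$

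Let $\varphi$ be a Gaussian density with unit variance and arbitrary mean. Then $\varphi(s-1)\varphi(s+1)=e^{-1}\varphi(s)^2$. The arithmetic–geometric mean inequality gives

$$\tfrac19\varphi(s-1)+\tfrac{99}{100}\varphi(s+1)\ge2\sqrt{0.11/e}\;\varphi(s)\ge\tfrac25\varphi(s).$$

Integration over $[d-1,d)$ yields $\int_0^\infty(\gamma-1)\varphi\le0$. By reflection, the same holds on the negative half-line. Thus

$$\mathbb E\,\gamma(s+G_1)\le1\quad\text{for all }s\in\mathbb R. \tag{6}$$

Let $g$ be the even function that, on $[0,\infty)$, interpolates linearly between the following values and is constant before the first node and after the last.

| $s$ | $d-2-r$ | $d-2$ | $d-1$ | $d-1+r$ | $d-r$ | $d$ |
|---|---|---|---|---|---|---|
| $g(s)$ | $0$ | $\log\frac89$ | $\log\frac89$ | $\log\frac75$ | $\log\frac75$ | $\log\frac1{100}$ |

Then $g\le\log\gamma$. Define $S_j(v):=\sum_ig(v_i)$ and $\chi_j(v):=\operatorname{sat}(t+1-S_j(v))$. By (6) and independence, $\mathbb Ee^{S_j(y+G)}\le1$. Markov's inequality gives

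$$\Pr[\chi_j(y+G)\ne1]=\Pr[S_j(y+G)>t]\le e^{-t}\quad\text{for all }y. \tag{7}$$

Next, let $|s|\le r$ and $X:=s+\delta_j\zeta_1$. Since $|X|\le d-r$, we have $g(X)\ge\log\frac89$. The event $g(X)=\log\frac75$ has probability $(1-3r)/\delta_j$. The event $g(X)<0$ has probability at most $(1+2r)/\delta_j$. Consequently,

$$\mathbb Ee^{-g(X)}\le1-\frac27\cdot\frac{0.97}{\delta_j}+\frac18\cdot\frac{1.02}{\delta_j}\le1-\frac1{10\delta_j}\le e^{-2t/n}.$$

For $\|v\|_\infty\le r$, independence and Markov's inequality now give

$$\Pr[\chi_j(v+\delta_j\zeta)\ne0]=\Pr[S_j(v+\delta_j\zeta)<t+1]\le e^{1-t}. \tag{8}$$

*Step 3: combining the tests.* Define

$$\chi(v):=\min_{a\in\mathcal N}\ \min_{j\in\{0\}\cup\{i\,:\,\delta_i>2\}}\chi_j(v-a).$$

By Step 1, $\chi$ vanishes on $\mathbb A$ and at every sample with $\delta_j\le2$. For the other samples, condition on $(m,j)$, choose $a\in\mathcal N$ with $\|m-a\|_\infty\le r$, and apply (8). This gives $\Pr[\chi(z)\ne0]\le e^{1-t}$.

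There are at most $2JN$ tests. By Lemma 1, (5) and (7), the second term of (4) is at most $4\sqrt nJNe^{-t}$. Since $e\le2\sqrt n$, inequality (4) follows. Finally, each test needs $O(n)$ ReLU units, and a minimum of $k$ numbers needs $O(k)$. $\blacksquare$

The disturbance is independent of $F(z,u)$. Hence, for every model,

$$\Pr[\mathcal E]\ge1-\eta,\qquad\mathcal E:=\{\chi(z)=0,\ \chi(z^+)=1\}. \tag{9}$$

### B. One metric for all models

**Theorem 1 (The sampled inequality is a norm test).** *Let Assumption 1 hold and define*

$$W_\circ(v):=\big(\underline\omega+(\bar\omega-\underline\omega)\chi(v)\big)I. \tag{10}$$

*For every bilinear model and every gain $K$, put $p_K:=\Pr[\|A_{\rm cl}(z,u)\|\le\Lambda_*]$. Then*

$$p_K-\eta\ \le\ \Pr[(W_\circ,K)\text{ passes}]\ \le\ \sup_{W\text{ admissible}}\Pr[(W,K)\text{ passes}]\ \le\ p_K .$$

*Proof.* If an admissible metric satisfies (2), then

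$$\bar\omega I\succeq\frac{\underline\omega}{1-\alpha}A_{\rm cl}A_{\rm cl}^\top+\frac1\nu I. \tag{11}$$

This is equivalent to $\|A_{\rm cl}\|\le\Lambda_*$, which proves the last inequality. The metric $W_\circ$ is admissible. On $\mathcal E$ it satisfies $W_\circ(z)=\underline\omega I$ and $W_\circ(z^+)=\bar\omega I$, so (2) coincides with (11). The first inequality follows from (9). $\blacksquare$

**Remark 2 (Probabilistic validation).** The constants reported in [1] are

$$\alpha=0.1,\qquad\nu=0.5,\qquad\underline\omega=2.5510,\qquad\bar\omega=9.3458. \tag{12}$$

They give $\Lambda_*>1.6$. Any closed loop with $\|A_{\rm cl}\|\le1.6$, stable or not, therefore passes all of $M$ fresh samples with probability at least $1-M\eta$. A statistical bound on the violation probability can thus be correct and extremely small for a closed loop that diverges.

**Remark 3 (Parameterization).** Only the values of the metric where $\chi\in\{0,1\}$ matter. These values are reproduced by the parameterization $L_\theta L_\theta^\top+\gamma I$ of [1], provided its constant $\gamma$ is at most $\underline\omega$. It suffices to take $L_\theta$ to be an affine function of $\chi$ times the identity.

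### C. Sharpness of the exponent

The model $F(z,u)=z$ is exact for the plant $x^+=x$ under every lifting map. It has $A_{\rm cl}=I$ for every gain, and a constant nonzero disturbance makes its state unbounded.

**Theorem 2 (Matching lower bound).** *Let Assumption 1 hold, let $\Lambda_*\ge1$, and let $F(z,u)=z$. Then*

$$\frac1{2J}\Big(1+\frac\sigma\delta\Big)^{-3n}\le\inf_{W\text{ admissible}}\Pr[(2)\text{ fails}]\le6\sqrt nJN\Big(1+\frac\sigma\delta\Big)^{-n/20}.$$

*Proof.* The upper bound is Theorem 1. For the lower bound, condition on $m$ and on $j=J$, and put $Q:=m+[-\delta,\delta]^n$. The joint density of $(z,z^+)$ is symmetric on $Q\times Q$. Passing requires $\operatorname{tr}W(z^+)>\operatorname{tr}W(z)$, which cannot hold for both a pair and its reversal. The conditional failure probability is therefore at least half of

$$\Pr[z^+\in Q]=\frac1{\operatorname{vol}\mathbb W}\int_{\mathbb W}\prod_i\max\Big\{0,1-\frac{|w_i|}{2\delta}\Big\}\,dw .$$

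Substitute $w_i=v_i/(1+|v_i|/(2\delta))$. This maps $\mathbb W$ injectively into itself, with Jacobian $\prod_i(1+|v_i|/(2\delta))^{-2}$. Hence

$$\Pr[z^+\in Q]\ge\frac1{\operatorname{vol}\mathbb W}\int_{\mathbb W}\prod_i\Big(1+\frac{|v_i|}{2\delta}\Big)^{-3}dv\ge\Big(1+\frac\sigma{2\delta}\Big)^{-3n}.$$

The last step uses the arithmetic–geometric mean inequality and $\|v\|_1\le n\sigma$. The event $j=J$ has probability $1/J$, which gives the claim. $\blacksquare$

Suppose that $n\log(1+\sigma/\delta)$ dominates $\log(nJN)$. Then $\exp(\Theta(n\log(1+\sigma/\delta)))$ independent samples are necessary and sufficient to observe a violation with probability $1/2$, for this model and the worst-case metric.

## IV. Consequences for Metric Learning

Theorem 1 leaves open whether training would select a spurious metric. This section shows that the training objective favors one. We consider the expected form of Problem 2 in [1], with the penalty summed over all eigenvalues of (1):

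$$\mathcal L(W,L):=\mathbb E\big[\operatorname{tr}\psi(\mathcal M(z,u,w))+R(W(m))\big],\qquad\psi(s):=\log^2(1+e^{\varepsilon-s}).$$

Here $\varepsilon$ is a fixed margin. The function $R$ is any continuous regularizer, evaluated at the anchors like the conditioning penalty in [1].

Fix a continuous $L$. Let $M_0$ be an almost sure bound on $\|\mathcal M\|$ that is valid for all admissible $W$, and put

$$c_\psi:=\min_{|s|\le M_0}|\psi'(s)|>0,\qquad C_\psi:=\psi(-M_0).$$

These constants can be chosen independently of $n$ if $A(u)$ and $B(z)L(z)$ are uniformly bounded on the samples.

**Theorem 3 (Near-optimal metrics fail after one step).** *Let Assumption 1 hold. Suppose that an admissible $W$ minimizes $\mathcal L(\cdot,L)$ over all admissible metrics up to an error $\tau\ge0$, and let $K=LW^{-1}$. With probability at least*

$$1-\eta-\nu(\tau+3nC_\psi\eta)/c_\psi ,$$

*the successor $z^+$ has the following property. Inequality (1) fails at $(z^+,u',w')$ for every $w'\in\mathbb W$ and every $u'\in\mathbb U$ with $\|A_{\rm cl}(z^+,u')\|^2>1-\alpha$.*

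*Proof.* The metric $\widetilde W:=(1-\chi)W+\chi\bar\omega I$ is admissible. It agrees with $W$ on $\mathbb A$, so the regularizer is unchanged.

Put $\Delta:=\bar\omega I-W(z^+)\succeq0$. On $\mathcal E$, replacing $W$ by $\widetilde W$ adds $\operatorname{diag}(\Delta,0,0)$ to $\mathcal M$. No ordered eigenvalue decreases, and their total increase is $\operatorname{tr}\Delta$. Since $\psi$ is decreasing, the penalty falls by at least $c_\psi\operatorname{tr}\Delta$. Outside $\mathcal E$ it rises by at most $3nC_\psi$. Near-optimality therefore gives

$$c_\psi\,\mathbb E[\mathbf 1_{\mathcal E}\operatorname{tr}\Delta]\le\tau+3nC_\psi\eta .$$

By Markov's inequality and (9), $\operatorname{tr}\Delta\le1/\nu$ with the stated probability. In that case $W(z^+)\succeq(\bar\omega-1/\nu)I$. If (2) holds at $(z^+,u',w')$, then

$$\bar\omega-\frac1\nu\ \ge\ \frac{\|A_{\rm cl}(z^+,u')\|^2}{1-\alpha}\Big(\bar\omega-\frac1\nu\Big),$$

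which forces $\|A_{\rm cl}(z^+,u')\|^2\le1-\alpha$. $\blacksquare$

**Remark 4 (A valid certificate can be passed over).** Take the constants (12) and $F(z,u)=(z_2,u,0,\dots,0)^\top$. The constant metric $\operatorname{diag}(6,3,\dots,3)$ with $K=0$ satisfies (2) everywhere. However, the first row of $A_{\rm cl}$ has norm one for every gain. For bounded $L$ and sufficiently small $\tau$ and $n\eta$, every near-minimizer thus violates (1) at nearly every successor, for all inputs and disturbances.

## V. Other Sampling Strategies

This section examines two possible repairs: changing the sampling law, and following each sample for several steps.

### A. Arbitrary sparse samplers

Lemma 2 uses the shape of the perturbations. The next result makes no assumption on their shape or on the law of $w$. Instead, it adds a constant offset $b$ to the model, which leaves $A_{\rm cl}$ unchanged and alters the modeling error by at most $\|b\|$.

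**Theorem 4 (Samplers that do not know the offset).** *Let $(z,u,w)$ have any joint law under which $z$ lies within Euclidean distance $D>0$ of a fixed set $\mathcal N'$ of $N'$ points. Suppose that $\|A_{\rm cl}(z,u)\|\le\Lambda_*$ almost surely. Let $b$ be independent of $(z,u,w)$ and uniform on the sphere of radius $\beta>0$. There are admissible metrics $W_b$ such that, for the model $F+b$,*

$$\mathbb E_b\Pr[(W_b,K)\text{ fails}]\le(N'+1)\exp\Big(-\frac{n\beta^2}{18(D+2\beta)^2}\Big).$$

*Proof.* Write $b=\beta\theta$ and define

$$S_b:=\bigcup_{a\in\mathcal N'}\{v:\|v-a\|\le D,\ \theta^\top(v-a)\le\beta/3\}.$$

Let $W_b$ be (10) with the cutoff $\chi_b(v):=\operatorname{sat}(3\operatorname{dist}(v,S_b)/\beta)$. As in Theorem 1, it passes whenever $\chi_b(z)=0$ and $\chi_b(z^+)=1$.

Condition on $(z,u,w)$ and choose $a\in\mathcal N'$ with $\|z-a\|\le D$. If $\chi_b(z)\ne0$, then $\theta^\top(z-a)>\beta/3$.

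Next, write $z^+=y+b$ with $y:=F(z,u)+w$. If $\chi_b(z^+)\ne1$, then some $a'\in\mathcal N'$ satisfies

$$\|z^+-a'\|<D+\beta/3,\qquad\theta^\top(z^+-a')<2\beta/3 .$$

For this point, $\|y-a'\|\le D+2\beta$ and $\theta^\top(y-a')<-\beta/3$. Apply (F3) to these at most $N'+1$ events. $\blacksquare$

The bound is exponentially small when $D=O(\beta)$ and $\log N'=o(n)$. This motivates samples generated by the very model being certified.

### B. Rollouts

Consider a linear model $F(z,u)=Az+Bu$. A *rollout of length $T\ge1$* starts from a sample $z_0=m+\delta_j\zeta$ of Assumption 1 and follows

$$z_{k+1}=Az_k+Bu_k+w_k .$$

The $w_k$ are uniform on $\mathbb W$, mutually independent, and independent of $(m,j,\zeta)$. The inputs $u_k\in\mathbb U$ are arbitrary and may come from feedback. A rollout is passed if (2) holds at all of its $T$ transitions.

Let $\mathbb A_T$ be the set reachable from $\mathbb A$ in at most $T$ undisturbed steps. A *$T$-chain* consists of gains $K_0,\dots,K_{T-1}$ and matrices $W_0,\dots,W_T$ with $\underline\omega I\preceq W_k\preceq\bar\omega I$ and

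$$W_{k+1}\succeq\frac{(A+BK_k)W_k(A+BK_k)^\top}{1-\alpha}+\frac1\nu I,\qquad0\le k<T. \tag{13}$$

No relation between $W_T$ and $W_0$ is imposed.

**Theorem 5 (Rollouts test a finite horizon).** *Let $A$ be invertible, with $\|A^{-1}\|\le\Lambda_0$ and $\Lambda_0\ge1$. There is $c>0$, depending only on $T$, $\Lambda_0$ and the ratios $\delta_j/\sigma$, for which the following holds. Let $\mathbb A_T$ have a Euclidean $c\bar w$-net with $N_T$ elements.*

*(i) If no $T$-chain exists, then no admissible metric and gain pass any rollout.*

*(ii) If a $T$-chain exists, then some admissible metric and gain pass the rollout with probability at least $1-3JT^2N_T^2(2\sqrt n)^Te^{-cn}$.*

*Proof.* A passed rollout gives the chain $W_k=W(z_k)$, $K_k=K(z_k)$. This proves (i). For (ii), we recover the time $k$ from the state $z_k$.

*Step 1: the noise at different times.* Rescale space so that $\sigma=1$ and $\bar w=\sqrt n$. Write $z_k=a_k+e_k$, where $a_k\in\mathbb A_T$ and

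$$e_k=A^k\delta_j\zeta+\sum_{i<k}A^{k-1-i}w_i .$$

The exceptional events below depend only on $(j,\zeta,w_0,\dots,w_{T-1})$. By Lemma 1, we may bound their probabilities with standard Gaussian $w_i$ and multiply by $(2\sqrt n)^T$.

For $0\le h<T$, put

$$\Sigma_h:=\sum_{i=1}^hA^{-i}(A^{-i})^\top\preceq s^2I,\qquad s^2:=T\Lambda_0^{2T}.$$

The vector $A^{-h}e_h$ is $\delta_j\zeta$ plus an independent centered Gaussian with covariance $\Sigma_h$. For $k>h$, the last $h+1$ disturbances contribute to $A^{-h}e_k$ a centered Gaussian with covariance $I+\Sigma_h$, independent of the remaining terms.

*Step 2: a statistic for each time.* For each $p\in\{1,\dots,J\}$, choose $\xi_p>0$ such that

$$q_p:=\mathbb E\cos(\xi_p\delta_p\zeta_1)>e^{-\xi_p^2/2}.$$

If $\delta_p=0$, any $\xi_p$ works. Otherwise $q_p=\sin(\xi_p\delta_p)/(\xi_p\delta_p)$, and a large $\xi_p$ with $\sin(\xi_p\delta_p)=1$ works. Define

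$$\Phi_{h,p}(v):=\frac1n\sum_i\cos\big(\xi_p[A^{-h}v]_i\big),\qquad\mu_{h,p}:=\frac{q_p}n\sum_ie^{-\xi_p^2[\Sigma_h]_{ii}/2},$$

$$\kappa:=\tfrac15\min_p\,(q_p-e^{-\xi_p^2/2})\,e^{-\xi_p^2s^2/2}>0 .$$

Given $j$, the mean of $\Phi_{h,j}(e_h)$ is $\mu_{h,j}$. Now let $k>h$, fix a vector $v$, and condition on $j$, $\zeta$ and the disturbances before $w_{k-h-1}$. The conditional mean of $\Phi_{h,p}(e_k+v)$ is at most

$$\frac1n\sum_ie^{-\xi_p^2(1+[\Sigma_h]_{ii})/2}\le\mu_{h,p}-5\kappa .$$

*Step 3: concentration.* Put $\xi:=\max_p\xi_p$ and

$$c:=\min\Big\{\frac{\kappa^2}8,\ \frac{\kappa^2}{8\xi^2(1+s^2)},\ \frac\kappa{\xi\Lambda_0^T}\Big\}.$$

The map $x\mapsto n^{-1}\sum_i\cos(\xi_px_i)$ is $\xi/\sqrt n$-Lipschitz. For $\Phi_{h,j}(e_h)$, apply (F1) given $(j,\zeta)$ and then (F2) to the conditional mean, each with deviation $\kappa/2$. For $k>h$, apply (F1) with deviation $\kappa$. Outside an event of Gaussian probability at most $3JT^2N_T^2e^{-cn}$, we obtain

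$$\Phi_{h,j}(e_h)\ge\mu_{h,j}-\kappa,\qquad\Phi_{h,p}(e_k+a'-a)\le\mu_{h,p}-4\kappa \tag{14}$$

for all $0\le h<k\le T$, all $p$, and all net points $a,a'$.

*Step 4: assembling the metric.* Let

$$\Psi_h(v):=\max_{p,a}\,[\Phi_{h,p}(v-a)-\mu_{h,p}],$$

where $a$ ranges over the net. Moving the argument of $\Phi_{h,p}$ by $c\sqrt n$ changes its value by at most $\kappa$. Hence (14) gives $\Psi_h(z_h)\ge-2\kappa$, and $\Psi_h(z_k)\le-3\kappa$ for $k>h$.

Define $\vartheta_h:=\operatorname{sat}(-2-\Psi_h/\kappa)$ for $h<T$, put $\vartheta_T:=0$, and set

$$\pi_k:=(1-\vartheta_k)\prod_{h<k}\vartheta_h .$$

These functions are continuous, nonnegative and sum to one. On the event (14), $\pi_k(z_k)=1$ for all $k$. Thus $W:=\sum_k\pi_kW_k$ is admissible, and with $K:=\sum_{k<T}\pi_kK_k$ it passes the rollout by (13). $\blacksquare$

**Corollary 1 (Exact rollout length).** *In the setting of Theorem 5, suppose that a complex unit vector $v$ satisfies $v^*A=\lambda v^*$ and $v^*B=0$, with $|\lambda|\ge1$. Define*

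$$\omega_0:=\underline\omega,\qquad\omega_{k+1}:=\frac{|\lambda|^2\omega_k}{1-\alpha}+\frac1\nu,\qquad H:=\max\{k:\omega_k\le\bar\omega\}.$$

*For $T>H$, every rollout contains a violation, whatever the admissible metric and gain. If $\|A\|=|\lambda|$ and $T\le H$, then conclusion (ii) of Theorem 5 holds, although the model is not stabilizable.*

*Proof.* The sequence $\omega_k$ increases to infinity. By induction, every chain satisfies $v^*W_kv\ge\omega_k$, so none exists for $T>H$. If $\|A\|=|\lambda|$ and $T\le H$, then $W_k=\omega_kI$ and $K_k=0$ form a chain. $\blacksquare$

For the constants (12) and $1\le|\lambda|\le1.1$, one finds $H=2$. With these eigenvalue bounds, three steps always expose such a mode, while two steps need not.

## VI. Numerical Examples

The effect already appears in moderate dimension. Take $n=30$, the constants (12), and the value $\bar w=0.01$ from [1]. All probabilities below are analytic bounds. They use the unit-ball volumes $V_{30}>2.19\cdot10^{-5}$ and $V_{29}<4.83\cdot10^{-5}$.

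*a) All models, small radii.* Let $\bar\phi(x)=(x,f(x))$ with $x\in\mathbb R^2$, where each component of $f$ is 1-Lipschitz for $\|\cdot\|_\infty$. Use the two smallest radii of [1], namely $0$ and $0.001$. In (10), take

$$\chi(z)=\operatorname{sat}\big(10^4(\|z_{3:30}-f(z_{1:2})\|_\infty-0.002)\big).$$

This cutoff needs only one evaluation of the lifting network, and it vanishes at every sample. For any $y$, the set $\{\chi<1\}\cap(y+\mathbb W)$ has volume at most $0.02^2\cdot0.0042^{28}$. Every model and gain with $\|A_{\rm cl}\|\le1.6$ therefore fail with probability at most

$$4\cdot0.42^{28}/V_{30}<6\cdot10^{-6}.$$

*b) One unstable model, all five radii.* Use the full set of radii $\{0,0.001,0.0025,0.005,0.01\}$ from [1]. Consider the plant $x^+=1.5x+u$, with the trivial lifting $\bar\phi(x)=(x,0,\dots,0)^\top$ and the exact model $F(z,u)=(1.5z_1+u,0,\dots,0)^\top$. Take $K=0$, write $z_\perp:=z_{2:30}$, and use

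$$\chi(z)=\min\big\{\operatorname{sat}(10^4(\|z_\perp\|_\infty-0.0025)),\ \operatorname{sat}(10^4(0.0101-\|z_\perp\|))\big\}.$$

For the three smallest radii, $\chi(z)=0$ always. For the other two, a volume comparison gives

$$\Pr[\chi(z)\ne0]\le1.01^{29}V_{29}<7\cdot10^{-5}.$$

A successor has $z_\perp^+=w_\perp$, so $\chi(z^+)=1$ unless $\|w_\perp\|_\infty<0.0026$. That event has probability at most $2\cdot0.52^{29}/V_{30}<6\cdot10^{-4}$.

The full matrix inequality thus holds with probability above $99.9\%$. Yet the tracking error obeys $e^+=1.5e+w_1$, and from $e=0$ it diverges under any constant nonzero $w_1$.

## VII. Conclusion

Under Assumption 1, the one-step sampled RCCM inequality tests the bound $\|A_{\rm cl}\|\le\Lambda_*$ and nothing more, up to an error whose exponent is optimal in order. When this error is small and $\Lambda_*>1$, even a pass rate close to 100% gives no evidence of a bounded tube. Minimizing the expected loss over all admissible metrics then favors metrics that fail one step later. For the linear models of Corollary 1, rollouts detect the unstabilizable mode from an exact length onward.

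These results concern the sampling and training procedure. They do not determine the behavior of the particular network trained in [1], and they do not affect conclusions drawn from an inequality that holds everywhere. The exact constant in the exponent and a bilinear version of Theorem 5 remain open.
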